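# Nonparametric Estimation of Operators from Point Values: Random Meshes Nearly Match the Best Nonlinear Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for encoder–decoder operator learning assume that the encoder can be evaluated on every training input, while measured data consist of finitely many point values. We consider the estimation of a Lipschitz operator when each of $n$ training inputs is seen only at $m$ random points and the error is measured at full resolution. We show that the number of points needed is governed by the metric entropy of the input set. If this set is covered by $2^H$ balls of radius $\beta$, then for large $n$ a least squares estimator that does not know the set has squared error $O(\beta^{2-1/t})$ with $m=400t^2H$. In general $m\ge H$ is necessary. This can be exponentially fewer points than are needed to reconstruct a single input. As a consequence, the uniform projection error $\beta$ of any Lipschitz decoder with $d$ latent variables is attained from $O(d\log^3(1/\beta))$ values per input. For inputs of intrinsic dimension $d_0$, we determine the logarithm of the minimax error up to constants, jointly in $n$ and $m$. Error $\varepsilon$ becomes attainable at $m\asymp d_0\log(1/\varepsilon)$, and the sample complexity is $\exp(\Theta(d_0\log^2(1/\varepsilon)))$ until $m$ is polynomial in $1/\varepsilon$.

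## 1 Introduction

Many problems in science ask for a map between function spaces. A coefficient field determines the solution of a partial differential equation, an obstacle determines a scattered wave, and an initial state determines a later one. When such a map is learned from experiments, the input functions are usually recorded at a limited number of sensors, whose positions may change from one experiment to the next.

Neural operators [4, 14, 19] are defined on function spaces, so they can be trained at one resolution and used at another. Liu, Yang, Chen, Zhao and Liao [17] developed a statistical theory for estimators consisting of an encoder, a ReLU network and a decoder. Their bound is the sum of projection errors and an estimation error of order $n^{-2/(2+d_{\mathcal X})}$, up to logarithms, where $d_{\mathcal X}$ is the encoding dimension. On a manifold, $d_{\mathcal X}$ is replaced in the exponent by the intrinsic dimension. Without low-dimensional structure, the minimax rates for Lipschitz operators are subalgebraic [1, 18].

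The theory in [17] requires the encoded vector of each training input. A few point values need not determine this vector, even approximately. For example, indicators of intervals have two parameters, but reconstructing one to $L^2$ accuracy $\beta$ takes order $\beta^{-2}$ point values. This raises a basic question about discretization-invariant learning: *must the training inputs be resolved, or is it enough to observe about as many values as the best encoder has coordinates?*

Several lines of work bear on this question. For recovering one function from the unit ball of a reproducing kernel Hilbert space, point values achieve the polynomial rate of the best linear measurements under a summability condition [12]. Lin and Yao [15] studied functional regression on an unknown manifold by first reconstructing each curve. They let $m$ grow polynomially in $n$ and left sparse sampling open. Subedi and Tewari [22] proved that super-resolution from a fixed output grid can be impossible, and gave bounds polynomial in the mesh width for Hölder outputs. For linear models, pooling across samples avoids reconstruction altogether [24, 26], because second moments determine the operator.

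The closest results on pooling in nonlinear problems concern discrete objects. In population recovery [8, 20, 23], a distribution on $K$ binary strings is determined by its marginals on $O(\log K)$ coordinates. Yang, Hanneke and Carbonell [25] showed that a prior on a known class of VC dimension $d$ is identified by $d$ examples per task. These results do not extend to a compact set of functions simply by passing to a net, since the inversion amplifies the error of the net. For general mixtures of $K$ distributions, even identifiability takes $2K-1$ observations per sample [21].

We show that the training inputs need not be resolved. Our contributions are the following.

1. For every compact set of uniformly bounded inputs, we bound the generalization error in terms of the metric entropy of the set. The estimator knows neither the set nor its entropy. The linear dependence of $m$ on the entropy is optimal.
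2. We deduce that this one estimator attains the uniform projection error of every Lipschitz decoder. The number of point values exceeds the encoding dimension only by logarithmic factors.
3. For inputs of intrinsic dimension $d_0$, we prove upper and lower bounds in $(n,m)$ that match up to constants in the exponent. As $n\to\infty$, the error decays exponentially in $m$. A polynomial rate in $n$ is possible only if $m$ grows polynomially in $n$.

The main tool is a Newton interpolation formula whose nodes are chosen by an online prediction rule. It adapts the classical use of Taylor series for unbiased estimation of a function of an integral (see [6]). The prediction rule is a weighted majority algorithm [16] that treats its two kinds of error asymmetrically, an idea from apple tasting [9].

Section 2 describes the problem and the estimator, and Section 3 states the main results. Sections 4 and 5 apply them to unknown encoders and to low-dimensional inputs. Section 6 contains the proofs, with lemmas proved in the appendix. Section 7 concludes.

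## 2 A general framework

### 2.1 Preliminaries

Let $\mathcal X=L^2([0,1]^D)$ and $\mathcal U=\{u\in\mathcal X:0\le u\le1\}$. Let $\mathcal Y\ne\{0\}$ be a separable real Hilbert space. We write $P_j$ for the orthogonal projection onto functions that are constant on the dyadic cubes of side $2^{-j}$. Point values are defined by $u(x)=\limsup_jP_ju(x)$, which is jointly measurable in $(u,x)$.

An encoder is a map $E_{\mathcal X}:\mathcal X\to\mathbb R^{d_{\mathcal X}}$ and a decoder is a map $D_{\mathcal X}:\mathbb R^{d_{\mathcal X}}\to\mathcal X$. Neither has to be linear. Their projection error at $u$ is $\|D_{\mathcal X}\circ E_{\mathcal X}(u)-u\|$.

We use Kirszbraun's theorem [3, 10]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**Notations.** All Hilbert norms are written $\|\cdot\|$, balls are closed, and $\log$ is the natural logarithm. The divided difference of a smooth function $\phi$ at possibly repeated nodes is $\phi[y_0,\dots,y_q]$.

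### 2.2 Problem setup and a learning framework

**Setting 1.** Let $\gamma$ be an unknown probability measure on $\mathcal U$ and $\Psi$ an unknown operator with values in $\mathcal Y$. Let $(u_i,v_i)_{i=1}^n$ be independent copies of $(u,v)$, where $u\sim\gamma$ and $v=\Psi(u)+\epsilon$. Let the points $x_{i,l}$ be independent and uniform on $[0,1]^D$, and independent of these pairs. The data are
$$
\mathcal S=\Big\{\big(x_{i,l},u_i(x_{i,l})\big)_{l=1}^m,\ v_i\Big\}_{i=1}^n .
$$
The generalization error of an estimator $\widehat\Psi$ is
$$
\mathcal E(\widehat\Psi)=\mathbb E_{\mathcal S}\,\mathbb E_{u\sim\gamma}\|\widehat\Psi(u)-\Psi(u)\|^2 .
$$

Training thus uses $m$ values per input, while testing is at full resolution. Remark 2 treats outputs that are also observed pointwise.

Our estimator fits the joint statistics of the point values and the outputs. For $j\ge1$, let $[u]_j$ be $u$ rounded down to $\{0,2^{-j},\dots,1-2^{-j}\}$. The level-$j$ *symbol* of an observation $(x,u(x))$ consists of the dyadic cube of side $2^{-j}$ containing $x$ and the value $[u]_j(x)$. There are $2^{(D+1)j}$ symbols. A *word* is a sequence of symbols. Let $p_{r,j}(u;\omega)$ be the probability that observing $u$ at $r$ independent uniform points produces the word $\omega$.

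Let $\mathcal F$ be the class of pairs $(\gamma',\Psi')$ in which $\gamma'$ is a probability measure on $\mathcal U$ and $\Psi':\mathcal U\to\mathcal Y$ is $L_\Psi$-Lipschitz with $\|\Psi'(u)\|\le1$. For such a pair, define
$$
M_{r,j}(\gamma',\Psi';\omega)=\int\big(1,\Psi'(u)\big)\,p_{r,j}(u;\omega)\,d\gamma'(u)\ \in\mathbb R\oplus\mathcal Y .
$$

**Stage 1.** For $r\le m$, let $\omega_i^{r,j}$ be the level-$j$ word formed by the first $r$ observations of $u_i$. Compute
$$
\widehat M_{r,j}(\omega)=\frac1n\sum_{i=1}^n(1,v_i)\,\mathbf 1\{\omega_i^{r,j}=\omega\}.
$$

**Stage 2.** Choose $(\widehat\gamma,\widehat\Psi)\in\mathcal F$ whose loss is within $1/n$ of the infimum of
$$
\mathcal L(\gamma',\Psi')=\sum_{r=1}^m\sum_{j\ge1}2^{-r-j}\sum_\omega\big\|M_{r,j}(\gamma',\Psi';\omega)-\widehat M_{r,j}(\omega)\big\|^2. \tag{1}
$$

The loss is a squared distance in a separable Hilbert space. A measurable choice is therefore obtained by taking the first acceptable pair in a fixed countable dense family. No low-dimensional constraint is placed on $\widehat\gamma$.

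## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Compact support).** The measure $\gamma$ is supported on a compact set $\Omega_{\mathcal X}\subset\mathcal U$.

**Assumption 2 (Lipschitz operator).** On $\Omega_{\mathcal X}$, the operator $\Psi$ is $L_\Psi$-Lipschitz and $\|\Psi(u)\|\le1$.

**Assumption 3 (Noise).** We have $\mathbb E[\epsilon\mid u]=0$ and $\mathbb E[\|v\|^2\mid u]\le\sigma^2$ for some $\sigma\ge1$.

We extend $\Psi$ to $\mathcal X$ by Kirszbraun's theorem and project onto the unit ball of $\mathcal Y$. Then $(\gamma,\Psi)\in\mathcal F$.

### 3.2 Generalization error for general input sets

**Theorem 1.** *In Setting 1, suppose Assumptions 1–3 hold. Let $\beta\in(0,1)$ and let $H,j,t$ be positive integers such that*

* *(a) $\Omega_{\mathcal X}$ is covered by $2^H$ balls of radius $\beta$;*
* *(b) $2^{-j}\le\beta$ and $\|u-P_ju\|\le\beta$ for all $u\in\Omega_{\mathcal X}$;*
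* *(c) $t\le1/\beta$ and $r:=400t^2H\le m$.*

*Then the estimator of Section 2.2 satisfies*
$$
\mathcal E(\widehat\Psi)\le C(1+L_\Psi^2)\,\beta^{2-1/t}+C\sigma\,2^{(D+4)jr}\,n^{-1/2}, \tag{2}
$$
*where $C$ is an absolute constant.*

Theorem 1 is proved in Section 6.2. The estimator does not depend on $\beta,H,j,t$, so (2) can be minimized over them. Its two terms have different roles.

* The first is the **discretization error**. With $t=\lceil\log(1/\beta)\rceil$ it is of order $\beta^2$, and $m$ need only be of order $H\lceil\log(1/\beta)\rceil^2$. For fixed $t$, it is enough that $m$ be of order $H$.
* The second is the **estimation error**. By compactness, (b) holds for all large $j$. Spatial smoothness thus enters (2) only through the required sample size.

### 3.3 A lower bound

**Theorem 2.** *Let $d,\ell$ be positive integers with $k:=d\ell\le2^\ell$. There is a set $\Omega\subset\mathcal U$ of $2^k$ functions with the following properties.*

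* *(i) Every $u\in\Omega$ satisfies $\|u\|\le2^{-\ell}$ and $P_\ell u=u$.*
* *(ii) There are a $2$-Lipschitz encoder and a $2$-Lipschitz decoder, both vanishing at zero, with $d_{\mathcal X}=d$ and zero projection error on $\Omega$.*
* *(iii) Let $\gamma$ be uniform on $\Omega$ and let $\epsilon=0$. Suppose that*
$$
m<k,\qquad\text{or}\qquad 2n\,(m2^{-\ell})^k\le1,\qquad\text{or}\qquad 2n\le2^k. \tag{3}
$$
*Then every estimator has error at least $2^{-7\ell-3}$ for some $\Psi$ satisfying Assumption 2 with $L_\Psi=1$.*

Theorem 2 is proved in Section 6.3, and it applies even when $\gamma$ is known. Taking $d=1$ and $\ell=H$ gives a set that satisfies (a) for every $\beta>0$. On this set, $m<H$ forces a fixed positive error for all $n$. Hence the linear dependence on $H$ in (c) cannot be improved.

**Remark 1 (Network estimators).** The only optimization property used in the proof of Theorem 1 is $\mathcal L(\widehat\gamma,\widehat\Psi)\le\mathcal L(\gamma,\Psi)+1/n$. Stage 2 may therefore be run over compositions of a basis encoder, a ReLU network and a basis decoder, of unrestricted size, that are $2L_\Psi$-Lipschitz and bounded by one. Such maps approximate $\Psi$ uniformly on $\Omega_{\mathcal X}$. To see this, project onto finite-dimensional subspaces, mollify, and interpolate linearly on a fine uniform triangulation of a cube. The interpolant is a ReLU network by [2].

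**Remark 2 (One value per output).** Let $\mathcal Y=L^2([0,1]^D)$ and suppose that only $y_i=\Psi(u_i)(z_i)+\xi_i$ is observed. Here $z_i$ is an independent uniform point, and $\xi_i$ is independent centered noise of variance at most one. Fix $j'$, put $d_{\mathcal Y}=2^{j'D}$, and let $Q_i$ be the dyadic cube of side $2^{-j'}$ containing $z_i$. Then $v_i=d_{\mathcal Y}y_i\mathbf 1_{Q_i}$ satisfies Assumption 3 for the operator $P_{j'}\Psi$, with $\sigma^2=2d_{\mathcal Y}$. So (2) holds, with a larger constant, after adding $2\mathbb E\|P_{j'}\Psi(u)-\Psi(u)\|^2$.

## 4 Generalization error with unknown encoders and decoders

To make the sample size explicit, we assume a weak form of regularity that allows jumps.

**Assumption 4 (Spatial regularity).** There are $A\ge1$ and $s\in(0,1]$ such that $\|u-P_ju\|\le A2^{-js}$ for all $u\in\Omega_{\mathcal X}$ and $j\ge0$.

**Corollary 1.** *In Setting 1, suppose Assumptions 1–4 hold and let $0<\beta\le1/4$. Suppose there are an encoder mapping $\Omega_{\mathcal X}$ into the unit ball of $\mathbb R^{d_{\mathcal X}}$ and an $L_D$-Lipschitz decoder whose projection error is at most $\beta$ on $\Omega_{\mathcal X}$. Let $1\le t\le\lceil\log(1/\beta)\rceil$ be an integer. If*
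$$
m\ge C_1t^2d_{\mathcal X}\log(1/\beta),\qquad \log(n/\sigma^2)\ge C_1t^2d_{\mathcal X}\log^2(1/\beta), \tag{4}
$$
*then $\mathcal E(\widehat\Psi)\le C(1+L_\Psi^2)\beta^{2-1/t}$. Here $C$ is absolute and $C_1$ depends only on $D,s,A,L_D$.*

Corollary 1 is proved in Section 6.4. For the largest $t$, it gives error $O(\beta^2)$ from $O(d_{\mathcal X}\log^3(1/\beta))$ point values. This is the counterpart of the input projection term in [17, Theorem 2]. Here the encoder is never known or evaluated. In exchange, the projection error is measured uniformly rather than in mean square, and more samples are needed.

For fixed $t$, both conditions in (4) have the optimal order as $\beta\to0$. By Theorem 2, error below $2^{-7\ell-3}$ requires $m\ge d_{\mathcal X}\ell$. If $m\le2^{\ell/2}$, it also requires $\log_2(2n)>d_{\mathcal X}\ell^2/2$.

## 5 Exploiting low-dimensional structures

We now consider inputs of finite box-counting dimension. This includes compact manifolds, Lipschitz images of a cube, and many families with moving discontinuities.

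**Assumption 5 (Intrinsic dimension).** There is a positive integer $d_0$ such that, for every $\beta\in(0,1]$, the set $\Omega_{\mathcal X}$ is covered by at most $(A/\beta)^{d_0}$ balls of radius $\beta$.

**Example 1.** Let $D=1$ and let $\Omega_{\mathcal X}$ consist of the indicators of intervals. Assumption 4 holds with $A=2$ and $s=1/2$. Rounding both endpoints to a grid of $\lceil\beta^{-2}\rceil$ points gives Assumption 5 with $d_0=4$.

Any deterministic rule that queries the zero function at $m$ points, even adaptively, leaves a gap of length at least $1/(m+1)$. Its worst-case squared reconstruction error is therefore at least $1/(4m+4)$. In contrast, Theorem 1 with $t=1$ gives
$$
\limsup_{n\to\infty}\mathcal E(\widehat\Psi)\le C(1+L_\Psi^2)\,e^{-cm}
$$
with absolute constants $C,c>0$.

Fix $D,s,A,\sigma$ and take $L_\Psi=1$. Let $\mathcal R(n,m)$ be the minimax generalization error over all models satisfying Assumptions 1–5. Define
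$$
\Phi(n,m)=\min\left\{\frac m{d_0},\ \max\left\{\log m,\sqrt{\frac{\log n}{d_0}}\right\},\ \frac{\log n}{d_0}\right\}.
$$

**Theorem 3.** *For all positive integers $n,m,d_0$,*
$$
2^{-38}d_0^{-14}\,e^{-20\Phi(n,m)}\ \le\ \mathcal R(n,m)\ \le\ C_2\,e^{-c_2\Phi(n,m)},
$$
*where $C_2,c_2>0$ depend only on $D,s,A,\sigma$.*

Theorem 3 is proved in Section 6.5. Table 1 restates it for a target error $\varepsilon$ that is small in terms of $d_0,D,s,A,\sigma$.

| Point values per input | Samples needed for error $\varepsilon$ |
|---|---|
| $m\le c\,d_0\log(1/\varepsilon)$ | No sample size suffices |
| $C\,d_0\log(1/\varepsilon)\le m\le\varepsilon^{-c}$ | $\exp\big(\Theta(d_0\log^2(1/\varepsilon))\big)$ |
| $m\ge\varepsilon^{-C}$ | $\exp\big(\Theta(d_0\log(1/\varepsilon))\big)$ |

*Table 1: The three regimes. The constants do not depend on $d_0$ or $\varepsilon$.*

The last row has the polynomial sample complexity familiar from fully observed inputs. The middle row shows that exponentially coarser data still suffice, at a quasi-polynomial cost that no estimator avoids. The lower bound concerns Assumption 5, and we do not claim it for manifolds with a fixed lower bound on the reach.

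## 6 Proof of main results

### 6.1 Preliminaries

Kernel regression near a function $c_0$ uses an input $u$ only through a weight $\phi(\|u-c_0\|^2)$. We construct a statistic of few point values whose expectation is very close to this weight. Its variance may be large, because it is averaged over the sample.

For $0<h\le1$ and a positive integer $H$, put
$$
\phi(y)=\Big(\frac h{h+y}\Big)^H,\qquad y\ge0 .
$$
In this subsection, $x_1,\dots,x_r$ are independent uniform points of $[0,1]^D$. The first lemma bounds the bias of the statistic by a product of prediction errors (see Appendix A).

**Lemma 1.** *Let $w:[0,1]^D\to[0,1]$ be measurable. Let $g_1,\dots,g_r:[0,1]^D\to[0,1]$ be random functions such that $g_i$ is determined by $x_1,\dots,x_{i-1}$. Put $a_i=\int g_i$ and*
$$
F=\sum_{i=1}^r\phi[a_1,\dots,a_i]\prod_{l<i}\big(w(x_l)-g_l(x_l)\big),\qquad
G=\binom{r+H}H\prod_{i=1}^r\frac{|w(x_i)-g_i(x_i)|}{a_i+h}.
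$$
*Then*
$$
\Big|\mathbb EF-\phi\Big(\int w\Big)\Big|\le\mathbb EG,\qquad \max\{|F|,G\}\le\binom{r+H}Hh^{-r}.
$$

We next specify the predictions. Let $\mathcal C\subset\mathcal U$ have at most $2^H$ elements, fix $c_0\in\mathcal C$, and write $w_f=(f-c_0)^2$ for $f\in\mathcal U$. Let $t$ be a positive integer and $\tau=1/(10t)$.

**Prediction rule.** The rule observes a function $f\in\mathcal U$ at $x_1,x_2,\dots$, starting from the uniform distribution $\pi_1$ on $\mathcal C$. In round $i$ it predicts the upper quantile
$$
g_i(x)=\max\big\{y:\ \pi_i\{c:w_c(x)\ge y\}\ge\tau\big\}.
$$
It then updates the weights as follows and normalizes them to obtain $\pi_{i+1}$.

* If $w_f(x_i)>g_i(x_i)$, it doubles the weight of every $c$ with $w_c(x_i)>g_i(x_i)$.
* Otherwise, it divides by $1+\tau$ the weight of every $c$ with $w_c(x_i)\ge g_i(x_i)$.

The second lemma shows that the product of errors is small whenever $f$ is close to $\mathcal C$ in $L^2$ (see Appendix B).

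**Lemma 2.** *Let $b\in(0,1)$, $h=3b^{2-1/t}$ and $r=400t^2H$. If $\|f-c^*\|\le b$ for some $c^*\in\mathcal C$, then*
$$
\mathbb E\prod_{i=1}^r\frac{|w_f(x_i)-g_i(x_i)|}{\int g_i+h}\le b^{5H}.
$$

### 6.2 Proof of Theorem 1

We first show that the fitted pair has nearly the same kernel averages as the true pair. We then use the Lipschitz property to compare the two operators.

The error is at most $4$, so we may assume $\beta\le10^{-6}$. Put $b=3\beta$ and $h=3b^{2-1/t}$. Then
$$
27\beta^2\le h\le27\beta^{2-1/t}\le1 .
$$
Apply $P_j$ to the centers in (a) and clip the results to $[0,1]$. This gives a set $\mathcal C\subset\mathcal U$ of at most $2^H$ functions, each constant on the level-$j$ cubes. By (a) and (b), there is a measurable partition $(\Omega_c)_{c\in\mathcal C}$ of $\Omega_{\mathcal X}$ such that
$$
\|u-c\|\le2\beta,\qquad\|[u]_j-c\|\le b\qquad(u\in\Omega_c). \tag{5}
$$

**Comparing kernel averages.** For $c\in\mathcal C$ and $(\gamma',\Psi')\in\mathcal F$, define
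$$
\kappa_c(u)=\phi\big(\|[u]_j-c\|^2\big),\qquad I_c(\gamma',\Psi')=\int\kappa_c(u)\,\big(1,\Psi'(u)\big)\,d\gamma'(u).
$$
Run the prediction rule with $c_0=c$ and $f=[u]_j$, and apply Lemma 1 to $w=w_f$. All predictions are constant on level-$j$ cubes. Hence $F$ and $G$ are functions $F_c(\omega)$ and $G_c(\omega)$ of the observed word alone. For every $u\in\mathcal U$,
$$
\Big|\kappa_c(u)-\sum_\omega F_c(\omega)p_{r,j}(u;\omega)\Big|\le\sum_\omega G_c(\omega)p_{r,j}(u;\omega). \tag{6}
$$
Since $H\le r$ and $h\ge4\cdot4^{-j}$, both $|F_c|$ and $G_c$ are at most $(4/h)^r\le\Lambda:=4^{jr}$.

For $u\in\Omega_{\mathcal X}$, Lemma 2 and (5) bound the right side of (6) by
$$
\eta:=\binom{r+H}Hb^{5H}\le(1100\,t^2b^5)^H .
$$
Because $t\le3/b$ and $b\le3\cdot10^{-6}$,
$$
4^H\eta\le(39600\,b^3)^H\le b^2. \tag{7}
$$

Let
$$
\Delta=\sum_\omega\big\|M_{r,j}(\widehat\gamma,\widehat\Psi;\omega)-M_{r,j}(\gamma,\Psi;\omega)\big\| .
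$$
The integral of the right side of (6) against $\gamma$ is at most $\eta$. Such an integral pairs $G_c$ with the first coordinate of $M_{r,j}$, so the integral against $\widehat\gamma$ is at most $\eta+\Lambda\Delta$. This is why $\widehat\gamma$ needs no structural constraint. Multiplying by $(1,\Psi')$, whose norm is at most $\sqrt2$, and integrating (6) for both pairs gives
$$
\|I_c(\widehat\gamma,\widehat\Psi)-I_c(\gamma,\Psi)\|\le\Lambda\Delta+\sqrt2\,(2\eta+\Lambda\Delta)\le\zeta:=3(\eta+\Lambda\Delta). \tag{8}
$$

**Comparing the operators.** Put
$$
S_c=\int\kappa_c\,d\gamma>0,\qquad \widehat S_c=\int\kappa_c\,d\widehat\gamma,\qquad e_c=\|\widehat\Psi(c)-\Psi(c)\| .
$$
In the two kernel averages, replace $\Psi(u)$ by $\Psi(c)$ and $\widehat\Psi(u)$ by $\widehat\Psi(c)$. Using both coordinates of (8), we obtain
$$
S_ce_c\le2\zeta+L_\Psi\int\kappa_c(u)\|u-c\|\,d(\gamma+\widehat\gamma)(u). \tag{9}
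$$

For $u\in\mathcal U$ and $\rho=\|[u]_j-c\|^2$, we have $\|u-c\|^2\le2(\rho+h)$. Considering the cases $\rho+h\le4h$ and $\rho+h>4h$ shows that
$$
\phi(\rho)(\rho+h)\le4h\big(\phi(\rho)+4^{-H}\big).
$$
Suppose $\zeta\le S_c$. Then $S_c+\widehat S_c\le3S_c$, and so
$$
\int\kappa_c(u)\|u-c\|^2\,d(\gamma+\widehat\gamma)(u)\le24h\,(S_c+4^{-H}).
$$
The Cauchy–Schwarz inequality in (9) now yields
$$
e_c^2\le\frac{8\zeta}{S_c}+144L_\Psi^2h\Big(1+\frac{4^{-H}}{S_c}\Big). \tag{10}
$$
If $\zeta>S_c$, then (10) holds because $e_c\le2$.

By (5) and $b^2\le h$, we have $S_c\ge2^{-H}\gamma(\Omega_c)$. Therefore $\sum_c\gamma(\Omega_c)/S_c\le4^H$, and (10) gives
$$
\sum_c\gamma(\Omega_c)e_c^2\le8\cdot4^H\zeta+288L_\Psi^2h .
$$
On $\Omega_c$ we have $\|\widehat\Psi(u)-\Psi(u)\|\le e_c+4L_\Psi\beta$. Together with (7) and (8), this implies
$$
\mathbb E_{u\sim\gamma}\|\widehat\Psi(u)-\Psi(u)\|^2\le600L_\Psi^2h+48b^2+48\cdot4^H\Lambda\Delta. \tag{11}
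$$

**Upper bound of $\Delta$.** Each table $\widehat M_{r',j'}$ is an average of $n$ independent vectors with mean $M_{r',j'}(\gamma,\Psi;\cdot)$ and second moment at most $2\sigma^2$. Hence $\mathbb E\mathcal L(\gamma,\Psi)\le2\sigma^2/n$.

By Stage 2, the squared distance between the fitted and true tables, in the weighted norm of (1), is at most $4\mathcal L(\gamma,\Psi)+2/n$. Its expectation is at most $10\sigma^2/n$. There are $2^{(D+1)jr}$ words, so
$$
\mathbb E\Delta\le2^{(D+1)jr/2}\,2^{(r+j)/2}\sqrt{10}\,\sigma n^{-1/2}.
$$
It follows that $4^H\Lambda\,\mathbb E\Delta\le\sqrt{10}\,\sigma\,2^{(D+4)jr}n^{-1/2}$. Taking expectations in (11) proves (2). ∎

### 6.3 Proof of Theorem 2

We place the parity obstruction familiar from population recovery on a product of Cantor sets.

Let $\mu=2^{-\ell}$. Since $k\mu\le1$, we can choose $k$ disjoint slabs $B_{q,l}$, indexed by $q\le d$ and $l\le\ell$, each of the form $[p\mu,(p+1)\mu)\times[0,1]^{D-1}$ with $p$ an integer. Let $\Omega$ consist of the functions
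$$
u_a=\mu\sum_{q=1}^d\sum_{l=1}^\ell4^{-l}a_{q,l}\mathbf 1_{B_{q,l}},\qquad a\in\{0,1\}^{d\times\ell}.
$$
Property (i) is immediate. Moreover,
$$
\|u_a-u_{a'}\|^2=\mu^3\sum_{q,l}16^{-l}|a_{q,l}-a'_{q,l}|\ge\mu^7\qquad(a\ne a'). \tag{12}
$$

For (ii), put $E_{\mathcal X}(u_a)=\mu^{3/2}\big(\sum_l4^{-l}a_{q,l}\big)_{q\le d}$. Suppose that the $q$-th rows of $a$ and $a'$ first differ at position $l$. Then the $q$-th encoded coordinates differ by between $2/3$ and $4/3$ times $\mu^{3/2}4^{-l}$. The contribution of that row to (12) is between $1$ and $16/15$ times $\mu^316^{-l}$. Thus $E_{\mathcal X}$ and its inverse are $2$-Lipschitz. Both vanish at zero, and both extend by Kirszbraun's theorem.

For (iii), fix $y\in\mathcal Y$ with $\|y\|=\mu^{7/2}/2$. By (12), every assignment $\Psi(u_a)\in\{y,-y\}$ satisfies Assumption 2 with $L_\Psi=1$. We choose the assignment at random. Whenever the sign at the test input is conditionally uniform, any prediction has conditional squared error at least $\|y\|^2=\mu^7/4$. It suffices to arrange this with probability at least $1/2$.

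Under either of the first two conditions in (3), take $\Psi(u_a)=\chi\,(-1)^{\sum a_{q,l}}y$ with one uniform sign $\chi$. A mesh meets all $k$ slabs with probability zero if $m<k$, and with probability at most $(m\mu)^k$ in general. So, with probability at least $1/2$, each of the $n$ meshes misses a slab. Condition on such meshes. Flipping one unseen bit of each training input preserves its distribution and its observed values, and reverses its output. The data therefore have the same law for $\chi=1$ and $\chi=-1$.

Under the third condition, choose the signs of the $\Psi(u_a)$ independently and uniformly. The test input differs from all training inputs with probability at least $1-n2^{-k}\ge1/2$. Its sign is then independent of the data. ∎

### 6.4 Proof of Corollary 1

The unit ball of $\mathbb R^{d_{\mathcal X}}$ has a $(\beta/L_D)$-net with at most $(1+2L_D/\beta)^{d_{\mathcal X}}$ points. The balls of radius $2\beta$ around the decoded points cover $\Omega_{\mathcal X}$. Apply Theorem 1 with radius $2\beta$, noting that $t\le1/(2\beta)$. We may take $H=O(d_{\mathcal X}\log(1/\beta))$ and, by Assumption 4, $j=O(\log(1/\beta))$. For large $C_1$, the first condition in (4) gives $r\le m$, and the second gives $\sigma2^{(D+4)jr}n^{-1/2}\le\beta^2$. ∎

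### 6.5 Proof of Theorem 3

Write $\Phi=\Phi(n,m)$.

**Lower bound.** Apply Theorem 2 with $d=d_0$ and $\ell=\lceil4\Phi+2\log_2d_0+4\rceil$. Both $d_0$ and $\ell$ are at most $2^{\ell/2}$, so $k=d_0\ell\le2^\ell$.

Property (i) implies Assumption 4. For Assumption 5, one ball covers $\Omega$ when $\beta\ge2^{-\ell}$, and $2^k\le\beta^{-d_0}$ balls cover it otherwise. It remains to verify (3).

* If $\Phi=m/d_0$, then $k>m$.
* If $\Phi=\max\{\log m,\sqrt{(\log n)/d_0}\}$, then $m\le2^{\ell/2}$ and $d_0\ell^2/2\ge\log_2(2n)$. Hence $2n(m2^{-\ell})^k\le1$.
* If $\Phi=(\log n)/d_0$, then $k\ge\log_2(2n)$.

Therefore $\mathcal R(n,m)\ge2^{-7\ell-3}\ge2^{-38}d_0^{-14}e^{-20\Phi}$.

**Upper bound.** Put
$$
\Phi_1=\min\Big\{\frac m{d_0},\sqrt{\frac{\log n}{d_0}}\Big\},\qquad\Phi_2=\min\Big\{\log m,\frac{\log n}{d_0}\Big\}.
$$
Since $\Phi\le\max\{\Phi_1,\Phi_2\}$, it suffices to prove the bound with each of $\Phi_1$ and $\Phi_2$ in place of $\Phi$.

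Let $\ell=\lfloor c\Phi_1\rfloor$, where $c>0$ is small in terms of $D$ and $s$. If $\ell<\max\{1,\log_2A\}$, then $\Phi_1$ is bounded and $\mathcal R(n,m)\le1$ is enough. Otherwise, apply Theorem 1 with
$$
\beta=2^{-\ell},\qquad H=2d_0\ell,\qquad j=\lceil2\ell/s\rceil,\qquad t=1.
$$
Conditions (a) and (b) follow from Assumptions 5 and 4. For small $c$, we have $r=800d_0\ell\le m$ and
$$
(D+4)jr\le2400(D+4)d_0\ell^2/s\le\tfrac14\log n .
$$
Thus $\mathcal R(n,m)\le C(2^{-\ell}+\sigma n^{-1/4})$. Since $n^{-1/4}\le e^{-\Phi_1^2/4}\le e^{1-\Phi_1}$, this proves the bound with $\Phi_1$.

The bound with $\Phi_2$ follows from the next lemma, which uses the standard approach of reconstructing each input (see Appendix C). ∎

**Lemma 3.** *We have $\mathcal R(n,m)\le C\big(m^{-2s/(2s+D)}+n^{-1/(2+d_0)}\big)$, where $C$ depends only on $A$ and $\sigma$.*

## 7 Conclusion

A Lipschitz operator can be learned at full resolution from training inputs that are far too coarsely sampled to be reconstructed. The number of random point values per input is controlled by the metric entropy of the input set. Up to logarithmic factors, it is therefore at most the latent dimension of any accurate Lipschitz decoder. For inputs of finite intrinsic dimension, the minimax error has three regimes, which we determined up to constants in the exponent.

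Our results assume exact point values of the inputs, and we do not give an efficient algorithm for (1). It also remains open whether the factor $t^2$ in Theorem 1 can be removed, so that $m=O(H)$ gives error $O(\beta^2)$.

## Appendix

### A Proof of Lemma 1

We use the elementary properties of divided differences [5]. For $z>0$, the function $y\mapsto(z+y)^{-1}$ has divided difference $(-1)^q\prod_{i=0}^q(z+y_i)^{-1}$ at nonnegative nodes $y_0,\dots,y_q$. Differentiating $H-1$ times in $z$ and setting $z=h$ gives
$$
\phi[y_0,\dots,y_q]=(-1)^qh^H\sum_{\alpha_0+\dots+\alpha_q=H-1}\ \prod_{i=0}^q(h+y_i)^{-1-\alpha_i},
$$
where the $\alpha_i$ are nonnegative integers. Hence
$$
|\phi[y_0,\dots,y_q]|\le\binom{q+H-1}q\,h\prod_{i=0}^q\frac1{h+y_i}. \tag{13}
$$

Put $\rho=\int w$ and $Z_i=\prod_{l\le i}(w(x_l)-g_l(x_l))$, with $Z_0=1$. The recursion for divided differences reads
$$
\phi[a_1,\dots,a_{i-1},\rho]=\phi[a_1,\dots,a_i]+(\rho-a_i)\,\phi[a_1,\dots,a_i,\rho].
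$$
Given $x_1,\dots,x_{i-1}$, the quantities $a_1,\dots,a_i$ and $Z_{i-1}$ are fixed, and $w(x_i)-g_i(x_i)$ has mean $\rho-a_i$. Multiplying the recursion by $Z_{i-1}$ and taking expectations therefore gives
$$
\mathbb E\big[\phi[a_1,\dots,a_{i-1},\rho]Z_{i-1}\big]=\mathbb E\big[\phi[a_1,\dots,a_i]Z_{i-1}\big]+\mathbb E\big[\phi[a_1,\dots,a_i,\rho]Z_i\big].
$$
Summing over $i=1,\dots,r$ yields
$$
\phi(\rho)-\mathbb EF=\mathbb E\big[\phi[a_1,\dots,a_r,\rho]\,Z_r\big].
$$
By (13) and $h/(h+\rho)\le1$, the integrand on the right is at most $G$ in absolute value.

Finally, $|Z_i|\le1$ for all $i$. This gives the bound on $G$, and with (13) it gives
$$
|F|\le\sum_{q=0}^{r-1}\binom{q+H-1}qh^{-q}\le\binom{r+H}Hh^{-r}.\qquad∎
$$

### B Proof of Lemma 2

Write $w=w_f$, $w^*=w_{c^*}$ and $\xi=f-c^*$. Put
$$
\lambda=4\log(1/b),\qquad\theta=b^{2\tau^2}\le1,\qquad B=b^{-4\tau}\ge1,
$$
and consider the potential
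$$
V_i=\pi_{i+1}(c^*)^{-\lambda}\prod_{l\le i}\frac{|w(x_l)-g_l(x_l)|}{\int g_l+h}.
$$
We show that it contracts by the factor $\theta$ in conditional expectation.

Condition on $x_1,\dots,x_{i-1}$, and write $g=g_i$ and $a=\int g$. Let $R(x)$ be the value of $\big(\pi_i(c^*)/\pi_{i+1}(c^*)\big)^\lambda$ when $x_i=x$. By the definition of the quantile,
$$
\pi_i\{c:w_c(x)>g(x)\}\le\tau\le\pi_i\{c:w_c(x)\ge g(x)\}.
$$
So the total weight before normalization is at most $1+\tau$ after a doubling step. After a dividing step it is at most $1-\tau^2/(1+\tau)\le e^{-\tau^2/2}$. There are three cases at a point $x$.

**Case 1: $w>g$ and $w^*>g$.** The weight of $c^*$ is doubled, so its probability is multiplied by at least $2/(1+\tau)\ge e^{1/2}$. Thus $R\le b^2$ and
$$
R\,|w-g|\le b^2 .
$$

**Case 2: $w\le g$ and $w^*<g$.** This is a dividing step that leaves the weight of $c^*$ unchanged. Its probability is multiplied by at least $e^{\tau^2/2}$. Thus $R\le\theta$, and since $0\le w\le g$,
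$$
R\,|w-g|\le\theta g .
$$

**Case 3: $w^*\le g<w$ or $w\le g\le w^*$.** In either step, the probability of $c^*$ is multiplied by at least $1/(1+\tau)\ge e^{-\tau}$, so $R\le B$. The number $\sqrt g$ lies between $|f-c_0|$ and $|c^*-c_0|$, which gives $|\sqrt w-\sqrt g|\le|\xi|$. Hence
$$
R\,|w-g|\le B\big(2\sqrt g\,|\xi|+\xi^2\big)\le\theta g+\frac{2B^2}\theta\,\xi^2 .
$$

Integrating over $x$ and using $\|\xi\|\le b$, we get
$$
\int R\,|w-g|\le b^2+\theta a+\frac{2B^2b^2}\theta\le\theta\Big(a+\frac{3B^2b^2}{\theta^2}\Big)\le\theta(a+h).
$$
The last step uses $B^2/\theta^2=b^{-8\tau-4\tau^2}\le b^{-1/t}$. Therefore $\mathbb E[V_i\mid x_1,\dots,x_{i-1}]\le\theta V_{i-1}$.

We have $V_0\le2^{\lambda H}\le b^{-3H}$ and $\theta^r=b^{8H}$, so $\mathbb EV_r\le b^{5H}$. Since $\pi_{r+1}(c^*)^{-\lambda}\ge1$, the lemma follows. ∎

### C Proof of Lemma 3

The argument combines standard partitioning and nearest neighbor bounds [7, 11, 13]. We may assume $n\ge4$.

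Choose $j\ge0$ with $2^j\le m^{1/(2s+D)}<2^{j+1}$, and let $Q(x)$ be the level-$j$ cube containing $x$. From $m$ observations of $u$, form
$$
\widetilde u=\frac{2^{jD}}m\sum_{l=1}^mu(x_l)\mathbf 1_{Q(x_l)} .
$$
Its mean is $P_ju$, and so for every $u\in\Omega_{\mathcal X}$,
$$
\mathbb E\|\widetilde u-u\|^2\le A^24^{-js}+2^{jD}/m\le\delta:=5A^2m^{-2s/(2s+D)} .
$$

Let $k=\lfloor\sqrt n\rfloor$, and let $\iota(\widetilde u)$ be the index of the function nearest to $\widetilde u$ among $\widetilde u_1,\dots,\widetilde u_k$, with ties broken by index. For a test input $u$, form $\widetilde u$ from a fresh random mesh. Predict the average of those $v_i$ with $i>k$ and $\iota(\widetilde u_i)=\iota(\widetilde u)$, or zero if there are none. Averaging this prediction over the fresh mesh can only reduce the error.

Condition on $\widetilde u_1,\dots,\widetilde u_k$. Let $p_l=\mathbb P(\iota=l)$ and $\nu_l=\mathbb E[\Psi(u)\mid\iota=l]$, and let $\widehat\nu_l$ be the prediction in cell $l$. The error equals
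$$
\mathbb E\|\Psi(u)-\nu_\iota\|^2+\sum_{l=1}^kp_l\,\mathbb E\|\widehat\nu_l-\nu_l\|^2. \tag{14}
$$
If $N_l$ training samples fall in cell $l$, the conditional squared error of $\widehat\nu_l$ is at most $2\sigma^2/(N_l+1)$. As $N_l$ is binomial, $\mathbb E(N_l+1)^{-1}\le1/((n-k)p_l)$. The sum in (14) is therefore at most $4\sigma^2n^{-1/2}$.

Conditional means minimize squared error, so the first term in (14) is at most
$$
\mathbb E\|\Psi(u)-\Psi(\widetilde u_\iota)\|^2\le\mathbb E\|u-\widetilde u_\iota\|^2 .
$$
Now remove the conditioning, and let $u_*$ be the nearest of $u_1,\dots,u_k$ to $u$. Then
$$
\|u-\widetilde u_\iota\|\le2\|u-\widetilde u\|+\|u-u_*\|+\|u_*-\widetilde u_*\| .
$$
The index of $u_*$ is independent of the meshes, so the first and last norms each have second moment at most $\delta$.

For $\beta\le1$, Assumption 5 partitions $\Omega_{\mathcal X}$ into at most $(A/\beta)^{d_0}$ sets of diameter at most $2\beta$. Since $p(1-p)^k\le1/k$ and $\mathcal U$ has diameter one,
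$$
\mathbb E\|u-u_*\|^2\le4\beta^2+(A/\beta)^{d_0}/k .
$$
Taking $\beta=Ak^{-1/(2+d_0)}$ gives $\mathbb E\|u-u_*\|^2\le5A^2k^{-2/(2+d_0)}$, and this bound is trivial if that value of $\beta$ exceeds one. Substituting these estimates into (14) proves the lemma. ∎
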